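\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Reg}{\mathsf{Reg}}
\newcommand{\Cov}{C_{\mathsf{cov}}}
\newcommand{\Covp}{C'_{\mathsf{cov}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\beps}{\bar{\varepsilon}}

\title{Differentially Private Reinforcement Learning with\\
General Function Approximation by Counting Visits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of He and Zhou that online
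reinforcement learning (RL) with general function approximation admits
$\widetilde O(K^{3/5})$ regret over $K$ episodes under joint differential
privacy. The algorithm and the structural assumptions are theirs. Our main
observation is that a single random threshold turns coverability into an integer
visit count, so that the combined cost of exploration and batching is a harmonic
sum. The rest of the proof, including concentration and privacy, rests on
Hoeffding's lemma and Markov's inequality. As by-products, we slightly sharpen
both of their regret bounds and clarify the range of privacy parameters in which
those bounds hold.
\end{abstract}

\section{Introduction}

An RL agent that learns from its users can reveal one user's data through the
actions it later recommends to others. Joint differential privacy
(JDP)~\cite{kearns,vietri} limits this leakage. He and Zhou~\cite{hz} proved the
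first JDP regret bound for RL with a general class of value functions. Their
algorithm draws a value function from the exponential mechanism, follows its
greedy policy for a batch of episodes, and repeats. Under Bellman completeness
and bounded \emph{coverability}, its regret is $\widetilde O(K^{3/5})$.

The central step of their analysis bounds the Bellman error under the current
policy by the squared error under the policies of earlier batches. For each
state-action pair, they classify batches by whether the regularized cumulative
occupancy doubles. They count the doubling batches with one logarithmic
potential. They treat the others with a Cauchy--Schwarz change of measure and a
second potential, and then linearize the resulting square root. If every policy
visited a single pair at each step, one could simply count visits instead. This
suggests the following question:
\begin{center}
\emph{Is counting visits enough under coverability alone?}
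\end{center}
We show that it is. Our contributions are as follows.

\begin{enumerate}
\item We prove the required exploration inequality directly in linear form, by
counting visits to one random point (Lemma~\ref{lem:count}). The argument has no
classification of batches, regularizer, Cauchy--Schwarz step or potential
function.

\item We deduce the main theorem of~\cite{hz} (Theorem~\ref{thm:general}). The
whole proof is Appendix~\ref{app:general}. It quotes no result on RL or privacy.
In particular, the uniform convergence bound that~\cite{hz} imports
from~\cite{chen} is replaced by one exponential moment calculation.

\item The analysis saves a factor $(\log K)^{1/5}$ in the privacy term. The same
outline also gives the second theorem of~\cite{hz}, on deterministic MDPs, with
$H^{3/2}$ in place of $H^2$ in the non-private term (Theorem~\ref{thm:deter}).
\end{enumerate}

\subsection{Related Work}

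\textbf{Private RL.} Vietri et al.~\cite{vietri} treated tabular MDPs, and Luyo
et al.~\cite{luyo} obtained the rate $K^{3/5}$ for linear MDPs. The closest work
is~\cite{hz}, from which we take both algorithms and the plan of comparing the
sampled function with $Q^\star$. More recently, Attias et al.~\cite{attias}
obtained $\widetilde O(\sqrt K)$ private regret with a different algorithm, for
contextual bandits only. Our privacy argument is the standard combination of the
exponential mechanism~\cite{mt}, composition~\cite{drv,bs} and the billboard
lemma~\cite{hsu}, written out for completeness.

\textbf{Coverability and smoothness.} Xie et al.~\cite{xie} introduced
coverability. They analyzed it through a burn-in time for each state-action
pair, Cauchy--Schwarz and a potential lemma, a route that is also taken in the
recent work~\cite[Appendix B.1]{vbrs}. The same density condition defines
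smoothed online learning, where couplings by rejection sampling, with fresh
proposals in every round, are a standard tool~\cite{hrs,bdgr}. Block, Rakhlin
and Shetty~\cite{brs} evaluate all the densities at one common random point and
bound how often the resulting real sequence is far above its running average.
Our additional step is to make the rejection threshold common as well. The
sequence then becomes binary, and the familiar counting from tabular RL
(e.g.,~\cite{azar}) applies. We have not found this step in earlier work.

\textbf{General function approximation.} The optimistic score comes
from~\cite{mex,chen}, the debiased Bellman loss from~\cite{antos}, and the
telescoping identity for Bellman errors from~\cite{jiang}. Controlling a squared
loss through an exponential moment is a known technique; see~\cite{dann} for its
use in RL.

\section{Preliminaries}

\subsection{RL with General Function Approximation}

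\textbf{Markov decision processes (MDPs).} We use the model of~\cite{hz}. An
episode has $H$ steps and starts at $s_1\sim\rho$. Taking action $a_h$ in state
$s_h$ gives the reward $r_h=R_h(s_h,a_h)\in[0,1]$ and the next state
$s_{h+1}\sim P_h(\cdot\mid s_h,a_h)$. The total reward $\sum_h r_h$ lies in
$[0,1]$. For a policy $\pi$, let $J(\pi)=\E_\pi\sum_h r_h$, and let $d_h^\pi$ be
the law of $(s_h,a_h)$. We write $J^\star$ for the optimal value and $Q^\star$
for the optimal $Q$-function.

\textbf{Online RL.} A learner that plays $\pi_1,\dots,\pi_K$ in $K\ge2$ episodes
has regret $\Reg=\sum_{k=1}^K(J^\star-J(\pi_k))$. Each summand lies in $[0,1]$.

\textbf{General function approximation.} The learner knows a finite class
$\cF=\cF_1\times\dots\times\cF_H$, where $\cF_h$ consists of $[0,1]$-valued
functions of $(s,a)$. For $f\in\cF$, put $f_{H+1}=0$ and
$f_h(s)=\max_a f_h(s,a)$, and let $\pi_f$ be the greedy policy under a fixed
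tie-breaking rule. The Bellman backup $\cT f$ has components
\[
(\cT f)_h(s,a)=R_h(s,a)+\E_{s'\sim P_h(\cdot\mid s,a)}f_{h+1}(s'),
\]
so that $\cT Q^\star=Q^\star$.

\begin{assumption}[Bellman completeness]\label{ass}
If $f\in\cF$, then $\cT f\in\cF$. In particular, $Q^\star=\cT^Hf\in\cF$.
\end{assumption}

\begin{definition}[Coverability~\cite{xie}]
$\Cov\ge1$ is the least $C$ for which there are distributions
$\mu_1,\dots,\mu_H$ with $d_h^{\pi_f}\le C\mu_h$ for all $f\in\cF$ and all $h$.
\end{definition}

\subsection{Differential Privacy in RL}

Each episode is an interaction with one user. As in~\cite{vietri}, a user is an
arbitrary rule that responds to each sequence of actions with states and with
rewards in $[0,1]$. The MDP is assumed only for the regret bound.

\begin{definition}[JDP in RL]
Let $U,U'$ be sequences of $K$ users that differ only in position $k$. Let $E$
be an event determined by the returned policy and the actions outside episode
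$k$. An algorithm is $(\eps,\delta)$-JDP if
$\PP_U(E)\le e^\eps\,\PP_{U'}(E)+\delta$ for all such $k,U,U',E$.
\end{definition}

Throughout, $\eps>0$ and $\delta,\alpha\in(0,1)$, the symbol $\lesssim$ hides
only absolute constants, and
\[
\iota=\log\frac{2K|\cF|^2}{\alpha},\qquad
\Lambda=1+\log K,\qquad
\beps=\frac{\eps}{\sqrt{\eps+2\log(1/\delta)}}.
\]

\section{Sample Efficient Private Online RL}\label{sec:alg}

\subsection{General MDPs}

Here, as in~\cite{hz}, the initial state $s_1$ is fixed and public. We index the
algorithm by batches.

\begin{algo}[He and Zhou~\cite{hz}]\label{alg:general}
The parameters are $\eta,\beta>0$ and a batch size $B$. Split the episodes into
$M=\lceil K/B\rceil$ consecutive batches of size $B$, the last possibly shorter.
For $m=1,\dots,M$:
\begin{enumerate}
\item With $\cD_m$ the trajectories of the earlier batches, compute
\begin{gather*}
\ell_m(g,f)=\sum_{\tau\in\cD_m}\sum_{h=1}^H
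  \bigl(g_h(s_h,a_h)-r_h-f_{h+1}(s_{h+1})\bigr)^2,\\
L_m(f)=\ell_m(f,f)-\min_{g\in\cF}\ell_m(g,f),\qquad
S_m(f)=\eta f_1(s_1)-L_m(f).
\end{gather*}
\item Draw $f^m\in\cF$ with probability proportional to $\exp(\beta S_m(f^m))$.
\item Play $\pi^m=\pi_{f^m}$ throughout batch $m$.
\end{enumerate}
Return the uniform mixture of the policies of the $K$ episodes.
\end{algo}

The following guarantee is proved in Appendix~\ref{app:general}.

\begin{theorem}\label{thm:general}
Under Assumption~\ref{ass}, take $\eta=B/\Lambda$ and
$\beta=\beps/(16H\sqrt M)$. Then Algorithm~\ref{alg:general} is
$(\eps,\delta)$-JDP. For a suitable $B$, with probability at least $1-\alpha$,
\[
\Reg\lesssim H\sqrt{\Cov K\,\iota\log K}
  +H(\Cov K)^{3/5}\left(\frac{\iota\log K}{\beps}\right)^{2/5}.
\]
\end{theorem}

\textbf{Comparison with prior work.} Up to constants and factors of
$\log(1/\delta)$, the bound of~\cite[Theorem 1]{hz} is
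\begin{equation}\label{eq:hz}
H\sqrt{\Cov K\log(|\cF|KH/\alpha)\log K}
+H(\Cov K\log K)^{3/5}\bigl(\log(|\cF|K/\alpha)/\eps\bigr)^{2/5}.
\end{equation}
We have $\iota\le2\log(|\cF|K/\alpha)$. Also,
$1/\beps\le\sqrt{3\log(e/\delta)}/\eps$ whenever $\eps\le\log(e/\delta)$, which
includes all $\eps\le1$. In this range Theorem~\ref{thm:general}
gives~\eqref{eq:hz}, with $(\log K)^{2/5}$ in place of $(\log K)^{3/5}$ and no
$H$ inside the logarithm.

\begin{remark}[Large $\eps$]\label{rem:eps}
For any fixed larger $\eps$, Theorem~\ref{thm:general} gives~\eqref{eq:hz} with
an extra factor $O(\eps^{1/5})$ in the second term. No range of $\eps$ is stated
in~\cite{hz}, but the calibration there drops the second-order term of advanced
composition, which presumes $\eps=O(\log(1/\delta))$. Some restriction is
necessary: Appendix~\ref{app:eps} shows that Algorithm~\ref{alg:general} cannot
attain~\eqref{eq:hz} with a constant that is uniform over all $\eps$.
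\end{remark}

\subsection{Deterministic MDPs with Outcome Rewards}

Now let the transitions be deterministic, let $\rho$ be public, and let the
learner observe only the total reward $r=\sum_hr_h\in[0,1]$. Define the residual
of $f$ on an episode $\tau$ by
\[
e_f(\tau)=\sum_{h=1}^H\bigl(f_h(s_h,a_h)-f_{h+1}(s_{h+1})\bigr)-r.
\]

\begin{algo}[He and Zhou~\cite{hz}]\label{alg:deter}
Run Algorithm~\ref{alg:general} with $L_m(f)=\sum_{\tau\in\cD_m}e_f(\tau)^2$ and
$S_m(f)=\eta\,\E_{s_1\sim\rho}f_1(s_1)-L_m(f)$.
\end{algo}

Let $\Cov(s_1)$ be the coverability of the MDP started at $s_1$, and put
$\Covp=\E_{s_1\sim\rho}\Cov(s_1)$. The next theorem is proved in
Appendix~\ref{app:deter}.

\begin{theorem}\label{thm:deter}
Assume only that $Q^\star\in\cF$, and take $\eta=B/3$ and
$\beta=\beps/(2H^2\sqrt M)$. Then Algorithm~\ref{alg:deter} is
$(\eps,\delta)$-JDP. For a suitable $B$, with probability at least $1-\alpha$,
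\[
\Reg\lesssim H^{3/2}\sqrt{\Covp K\,\iota\log K}
  +H^{7/5}(\Covp K\log K)^{3/5}(\iota/\beps)^{2/5}.
\]
\end{theorem}

With $\eps$ read as in Remark~\ref{rem:eps}, this
implies~\cite[Theorem 2]{hz}, whose first term carries $H^2$.

\subsection{Proof Sketch}

\textbf{Privacy analysis.} One user moves each score by $O(H)$, so each draw has
privacy loss $O(\beta H)$. Hoeffding's lemma controls the sum of the $M$ losses.

\textbf{Regret analysis.} We treat a batch as one round. Comparing the scores of
$f^m$ and $Q^\star$ leaves us to bound, at each step $h$, a sum of the form
\[
\sum_m\Bigl(\E_{p_m}e_m-\gamma\sum_{j<m}\E_{p_j}e_m^2\Bigr),
\]
where $p_m=d_h^{\pi^m}$ and $e_m$ is the Bellman error of $f^m$. Draw one
uniform point under the graph of $\Cov\mu_h$, and say that batch $m$
\emph{visits} the point if it also lies under the graph of $p_m$. At this point,
a visit that follows $n$ others contributes $e_m-\gamma ne_m^2$. This is at most
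$1$ for $n=0$ and at most $1/(4\gamma n)$ otherwise. The first visit accounts
for the cost of batching, and the later ones for the cost of exploration.

\section{Concluding Remarks}

\textbf{Where the simplification comes from.} Treating a batch as one round
removes the classification of batches in~\cite{hz}. One could then run the
unbatched argument of~\cite{xie}, with its burn-in times, Cauchy--Schwarz step
and potential lemma, and linearize the result. The common threshold replaces all
of these steps by a count.

\textbf{Batching without privacy.} If $f^m$ maximizes the score, the term
$1/\beta$ disappears from the proof. This gives
$\Reg\le2H\Cov B+2H\Lambda\iota\lceil K/B\rceil$ for every $B$, and recovers the
by-product of~\cite{hz} that $O(\sqrt K)$ policy updates suffice for
$\widetilde O(\sqrt K)$ regret.

\textbf{Conclusion.} In this analysis, coverability enters through one counting
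inequality. That inequality is deterministic and does not depend on the
algorithm, so it may shorten other analyses as well. We do not address whether a
different private algorithm can improve the exponent $3/5$.

\appendix

\section{The Range of the Privacy Parameter}\label{app:eps}

This appendix justifies Remark~\ref{rem:eps}. The proofs of the theorems do not
use it. For $\eps=K^{1/4}$, with the other parameters fixed, \eqref{eq:hz} is
$O(\sqrt K\log K)$. No tuning achieves this.

\begin{proposition}
Fix $\delta<1/3$. For every large $K$ there is an instance with $H=1$ and
$|\cF|=\Cov=3$, satisfying Assumption~\ref{ass}, with the following property. If
$\eta,\beta,B$ give $\PP(\Reg\ge K^{0.51}/18)<1/18$, then
Algorithm~\ref{alg:general} is not $(K^{1/4},\delta)$-JDP.
\end{proposition}

\begin{proof}
Take one state, three actions and $\theta=K^{-0.49}$. Let $\cF$ consist of
\[
q^1=(1,1-\theta,0),\qquad q^2=(1-\theta,1,0),\qquad q^3=(1-\theta,1-\theta,1),
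\]
and let $q^1$ be the true reward. The greedy action of $q^i$ is $i$. All three
maxima equal $1$, so the algorithm draws $q$ with weight
$\exp(-\beta\sum_{\cD_m}(q(a)-r)^2)$, whatever $\eta$ is.

The first draw is $q^3$ with probability $1/3$, and then $\Reg\ge\min\{B,K\}$.
Hence $B<K^{0.51}$ and $M\ge K^{0.49}$. Next, suppose that
$\beta\le\beta_0:=1/(K\theta^2)=K^{-0.02}$. Then $q^2$ always has weight at
least $1/e$, so it is drawn with probability at least $1/9$. The fraction of
episodes that play action $2$ has mean at least $1/9$, so it is at least $1/18$
with probability at least $1/18$. This contradicts the hypothesis. Hence
$\beta>\beta_0$.

Let every user in $U$ have the reward vector $(1-\theta/2,1-\theta/2,1/2)$. The
three losses are then always equal, and the draws are independent and uniform.
Obtain $U'$ by changing the first user's reward for action $3$ to $0$. Under
$U'$, given that the first draw is $q^3$, the later draws are independent and
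equal $q^3$ with probability $1/(1+2e^\beta)\le1/3-2\beta_0/15$. Let $E$ be the
event that action $3$ is played in at most a fraction $1/3-\beta_0/15$ of
batches $2,\dots,M$. By Hoeffding's inequality, $\PP_U(E)\le p$ and
$\PP_{U'}(E)\ge(1-p)/3$, where
$p=\exp(-2(M-1)\beta_0^2/225)\le\exp(-\Omega(K^{0.45}))$. JDP would require
$(1-p)/3\le e^{K^{1/4}}p+\delta$, which fails for large $K$.
\end{proof}

The two algorithms coincide on this instance, so the same holds for
Algorithm~\ref{alg:deter}.

\section{Proof of Section~\ref{sec:alg}}

\subsection{Proof of Theorem~\ref{thm:general}}\label{app:general}

We use two textbook facts.
\begin{itemize}
\item[(H)] If $Y$ takes values in an interval of length $b$, then
$\E\exp(\lambda Y)\le\exp(\lambda\E Y+\lambda^2b^2/8)$ for all real $\lambda$
(Hoeffding's lemma~\cite{hoeffding}).
\item[(M)] If $X_1,\dots,X_n$ is adapted and
$\E[\exp(X_t)\mid\text{past}]\le1$ for each $t$, then $\E\exp(\sum_tX_t)\le1$.
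Hence $\PP(\sum_tX_t>z)\le\exp(-z)$ by Markov's inequality.
\end{itemize}

\begin{proof}
\textbf{Privacy.} Fix neighboring $U,U'$. Given the same draws
$f^1,\dots,f^{m-1}$, their datasets $\cD_m$ differ in at most one trajectory.
Each square in $\ell_m$ lies in $[0,4]$, so their scores differ by at most
$\Delta=8H$. The log-ratio $W_m$ of the conditional probabilities of $f^m$ under
$U$ and $U'$ therefore satisfies $|W_m|\le2\beta\Delta=\beps/\sqrt M$.

Work under $U$, conditionally on the earlier draws. Since $\E\exp(-W_m)=1$, (H)
with $\lambda=-1$ gives $\E W_m\le\beps^2/(2M)$. By (H) again,
$\E\exp(\lambda W_m)\le\exp(\lambda(\lambda+1)\beps^2/(2M))$ for $\lambda>0$.
Take $\lambda=2\log(1/\delta)/\eps$. By (M), with probability at least
$1-\delta$,
\[
\sum_mW_m\le\frac{(\lambda+1)\beps^2}{2}+\frac{\log(1/\delta)}{\lambda}=\eps.
\]
The left side is the log-likelihood ratio of $(f^1,\dots,f^M)$, so
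$\PP_U(E)\le e^\eps\,\PP_{U'}(E)+\delta$ for every event $E$ determined by the
draws. The returned policy and the other users' actions are the same function of
the draws under $U$ and $U'$. This proves JDP.

\medskip\noindent\textbf{Concentration.} Write
$\|u\|_m^2=B\sum_{j<m}\sum_h\E_{\pi^j}u_h(s_h,a_h)^2$. We claim that, with
probability at least $1-\alpha/2$,
\begin{equation}\label{eq:conc}
\ell_m(g,f)-\ell_m(\cT f,f)\ge\tfrac13\|g-\cT f\|_m^2-H\iota
\qquad\text{for all $m\le M$ and $f,g\in\cF$.}
\end{equation}
Fix $m,f,g$, and consider one episode of $\cD_m$, conditionally on its past and
its policy. Put $u_h=(g-\cT f)_h(s_h,a_h)\in[-1,1]$ and
$\xi_h=r_h+f_{h+1}(s_{h+1})-(\cT f)_h(s_h,a_h)$. The episode adds $\sum_hZ_h$ to
the left side of~\eqref{eq:conc}, where $Z_h=u_h^2-2u_h\xi_h$. Given
$(s_h,a_h)$, the noise $\xi_h$ has mean zero and lies in an interval of length
one. So (H) gives
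\[
\E[\exp(-Z_h)\mid s_h,a_h]\le\exp(-u_h^2/2)\le1-u_h^2/3.
\]
By convexity,
\[
\E\exp\Bigl(-\frac1H\sum_hZ_h\Bigr)
\le\frac1H\sum_h\Bigl(1-\frac{\E u_h^2}3\Bigr)
\le\exp\Bigl(-\frac1{3H}\sum_h\E u_h^2\Bigr).
\]
Apply (M) to the variables $\frac1H\sum_h(\frac13\E u_h^2-Z_h)$, one for each
episode, with $z=\iota$. A union bound over at most $K|\cF|^2$ triples $(m,f,g)$
proves the claim.

Taking $g=f$ in~\eqref{eq:conc} and using $\cT f\in\cF$ gives the first bound
below. Taking $f=Q^\star=\cT Q^\star$ gives the second:
\begin{equation}\label{eq:loss}
L_m(f)\ge\tfrac13\|f-\cT f\|_m^2-H\iota,\qquad L_m(Q^\star)\le H\iota.
\end{equation}

\medskip\noindent\textbf{Optimism.} A function whose score is below
$S_m(Q^\star)-\iota/\beta$ is drawn with probability at most $\exp(-\iota)$. By
a union bound, with probability at least $1-\alpha/2$,
\begin{equation}\label{eq:score}
S_m(f^m)\ge S_m(Q^\star)-\iota/\beta
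=\eta J^\star-L_m(Q^\star)-\iota/\beta\qquad\text{for all }m.
\end{equation}
From now on, assume~\eqref{eq:conc} and~\eqref{eq:score}. Let
$e^m=f^m-\cT f^m$. Since $\pi^m$ is greedy for $f^m$,
\[
\sum_h\E_{\pi^m}e_h^m
=\E_{\pi^m}\sum_h\bigl(f_h^m(s_h)-r_h-f_{h+1}^m(s_{h+1})\bigr)
=f_1^m(s_1)-J(\pi^m).
\]
Substitute this identity and~\eqref{eq:loss} into~\eqref{eq:score}, and divide
by $\eta=B/\Lambda$:
\begin{equation}\label{eq:gap}
J^\star-J(\pi^m)\le
\sum_h\Bigl(\E_{\pi^m}e_h^m-\frac\Lambda3\sum_{j<m}\E_{\pi^j}(e_h^m)^2\Bigr)
+\frac{\Lambda\iota}{B}\Bigl(2H+\frac1\beta\Bigr).
\end{equation}

\medskip\noindent\textbf{Counting.} The next lemma is proved below. It is
deterministic, so it applies to the realized policies and errors.

\begin{lemma}\label{lem:count}
Let $p_1,\dots,p_M,\mu$ be distributions with $p_m\le C\mu$, let $e_1,\dots,e_M$
be functions with values in $[-1,1]$, and let $\gamma>0$. Then
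\[
\sum_{m=1}^M\Bigl(\E_{p_m}e_m-\gamma\sum_{j<m}\E_{p_j}e_m^2\Bigr)
\le C\Bigl(1+\frac1{4\gamma}\sum_{n=1}^{M-1}\frac1n\Bigr).
\]
\end{lemma}

For each $h$, apply the lemma with $p_m=d_h^{\pi^m}$, $e_m=e_h^m$ and
$\gamma=\Lambda/3$. Its right side is at most $2\Cov$. Since
$\Reg\le B\sum_m(J^\star-J(\pi^m))$, summing~\eqref{eq:gap} gives
\begin{equation}\label{eq:final}
\Reg\le c_1B+c_2M+c_2M^{3/2}/\beps,
\end{equation}
where $c_1=2H\Cov\ge1$ and $c_2=16H\Lambda\iota\ge1$.

\medskip\noindent\textbf{Batch size.} Set
\[
G=\max\bigl\{\sqrt{c_1c_2K},\ (c_1K)^{3/5}(c_2/\beps)^{2/5}\bigr\},
\qquad B=\lceil G/c_1\rceil.
\]
If $G\ge K$, then $\Reg\le G$ trivially. Otherwise $\sqrt{c_1K}\le G<K$, so
$1\le G/c_1\le K$. Hence $B\le2G/c_1$ and $M\le2c_1K/G$, and the three terms
of~\eqref{eq:final} are at most $2G$, $2G$ and $2^{3/2}G$. In both cases
$\Reg\le7G$, which is the stated bound.
\end{proof}

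\begin{proof}[Proof of Lemma~\ref{lem:count}]
Draw $x\sim\mu$ and, independently, $t$ uniformly from $[0,C]$. Call $m$ a
\emph{visit} if $t\le\frac{dp_m}{d\mu}(x)$. Let $I_m$ be the indicator of this
event, and let $N_m=\sum_{j<m}I_j$. For every bounded $g$ we have
$\E_{p_j}g=C\,\E[I_jg(x)]$, so the left side of the lemma equals
\[
C\,\E\sum_{m=1}^M\bigl(I_me_m(x)-\gamma N_me_m(x)^2\bigr).
\]
Fix $(x,t)$. An index that is not a visit contributes at most $0$. The first
visit contributes at most $1$. A visit with $N_m=n\ge1$ contributes at most
$\max_y(y-\gamma ny^2)=1/(4\gamma n)$, and there is at most one such visit for
each $n\le M-1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:deter}}\label{app:deter}

The residual is now a function of the whole trajectory. As in~\cite{hz}, we use
its linearity and the standard determinant potential (see~\cite{aps}). Treating
a batch as one round again makes it unnecessary to classify batches.

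\begin{proof}
We can write $e_f=f_1(s_1,a_1)-r+\sum_{h\ge2}(f_h(s_h,a_h)-f_h(s_h))$. Thus
$e_f\in[-H,1]$ on every trajectory, and $e_f=f_1(s_1)-r$ on trajectories of
$\pi_f$. The privacy argument of Appendix~\ref{app:general} therefore applies
with $\Delta=H^2$.

Deterministic transitions give $e_{Q^\star}=0$, so $L_m(Q^\star)=0$. For
$y=e_f^2/H^2\in[0,1]$ we have $\E\exp(-y)\le1-\E y/3\le\exp(-\E y/3)$,
conditionally on the past. By (M) and a union bound, with probability at least
$1-\alpha/2$,
\[
L_m(f)\ge\frac B3\sum_{j<m}\E_{\pi^j}e_f^2-H^2\iota
\qquad\text{for all $m$ and $f$.}
\]
Inequality~\eqref{eq:score} holds as before. With $\eta=B/3$ we obtain, with
probability at least $1-\alpha$, for all $m$,
\begin{equation}\label{eq:gapdet}
J^\star-J(\pi^m)\le\E_{\pi^m}e_{f^m}-\sum_{j<m}\E_{\pi^j}e_{f^m}^2
+\frac{3\iota}B\Bigl(H^2+\frac1\beta\Bigr).
\end{equation}

Fix $s_1$, and let $N$ be the number of triples $(h,s,a)$ reached from $s_1$ by
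greedy policies of $\cF$. Each has occupancy $1$ under some such policy, and so
has mass at least $1/\Cov(s_1)$ under the covering distribution of its layer.
Hence $N\le H\Cov(s_1)$. Let $\phi_j\in\{0,1\}^N$ indicate the trajectory of
$\pi^j$, and let $\psi_m\in[-2,1]^N$ list the values of $f^m-\cT f^m$. On the
trajectory of $\pi^j$ we have $e_{f^m}=\langle\phi_j,\psi_m\rangle$. Define
\[
V_m=\frac IM+\sum_{j<m}\phi_j\phi_j^\top,\qquad
w_m=\phi_m^\top V_m^{-1}\phi_m,\qquad
v_m=\psi_m^\top V_m\psi_m\le\frac{4N}M+\sum_{j<m}\langle\phi_j,\psi_m\rangle^2.
\]
Since $\langle\phi_m,\psi_m\rangle\le\min\{1,\sqrt{w_mv_m}\}$,
\[
\langle\phi_m,\psi_m\rangle-v_m\le\min\{1,w_m/4\}\le\log(1+w_m)
=\log\frac{\det V_{m+1}}{\det V_m}.
\]
The right sides sum to $\log\det(MV_{M+1})$, which is at most $N\log(1+M^2)$ by
Hadamard's inequality. Therefore
\[
\sum_m\Bigl(\langle\phi_m,\psi_m\rangle
-\sum_{j<m}\langle\phi_j,\psi_m\rangle^2\Bigr)
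\le4N+N\log(1+M^2)\le5H\Cov(s_1)\Lambda.
\]
Average over $s_1\sim\rho$ and sum~\eqref{eq:gapdet}. This
gives~\eqref{eq:final} with $c_1=5H\Covp\Lambda$ and $c_2=6H^2\iota$. The choice
of $B$ in Appendix~\ref{app:general} then yields $\Reg\le7G$, as claimed.
\end{proof}

\end{document}
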